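\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Lm}{\mathcal L_{\max}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quasi-polynomial Sample Complexity for Learning\\ Simplices of Arbitrary Shape in Noisy Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many noisy samples are needed to learn a simplex in $\R^K$ when nothing is assumed about its shape. The samples are uniform on the simplex and carry additive Gaussian noise of unknown variance. Saberi, Najafi, Motahari and Khalaj gave the bound $\widetilde O(K^2/\eps^2)e^{O(K/\SNR^2)}$ for simplices that satisfy an isoperimetric condition. We remove both the condition and the exponential factor. Every simplex, however thin, can be learned to normalized Wasserstein error $\eps$ from
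\[
\Big(\tfrac K\eps\big(1+\tfrac1\SNR\big)\Big)^{O(\min\{K,\ \log(K/\eps)\})}
\]
samples. We prove that the exponent is optimal up to a constant whenever $\SNR\le(\sqrt K/\eps)^{1-\gamma}$, for any fixed $\gamma>0$. In particular, at constant accuracy and constant $\SNR$ the sample complexity is $K^{\Theta(\log K)}$. Total variation guarantees are impossible without a shape condition. On isoperimetric simplices the same estimator attains total variation error $\eps$ from $\mathrm{poly}(K,1/\SNR)/\eps^2$ samples. The main step is to show that logarithmically many moments approximately determine any linear image of a vector of independent exponential variables. Its proof combines multivariate polynomial interpolation with the Marcus--Spielman--Srivastava theorem.
\end{abstract}

\section{Introduction}

In spectral unmixing and in the analysis of mixed tissues, each measurement is a noisy convex combination of unknown prototypes. The basic model is
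\begin{equation}\label{eq:model}
y_i=V\phi_i+z_i,\qquad i=1,\dots,n,
\end{equation}
where the columns of $V\in\R^{K\times(K+1)}$ are the vertices of a simplex $\cS$, the weights $\phi_i$ are uniform Dirichlet vectors, and $z_i\sim\mathcal N(0,\sigma^2I)$. All these vectors are independent, and $V$ and $\sigma$ are unknown. The task is to estimate the noise-free law $\PP_\cS$ of $V\phi$.

Saberi et al.\ \cite{S23,S25} give the sample bound $\widetilde O(K^2/\eps^2)e^{O(K/\SNR^2)}$ for error $\eps$ in $\ell_2$ or total variation (TV) distance. Here $\SNR=\rho/\sigma$, and the signal scale $\rho$ is the diameter of $\cS$ divided by $K$. At a fixed $\SNR$ this bound is exponential in $K$. It also requires $\cS$ to be isoperimetric, which fails as soon as one prototype is very close to an affine combination of the others.

Some such condition is unavoidable for TV. A very thin simplex is disjoint from a tiny translate of itself, yet the two noisy laws are almost identical. But a tiny translate is a good estimate, so this example says more about the metric than about learnability. We therefore ask how many samples are needed to learn an \emph{arbitrary} simplex in the Wasserstein distance $W_1$.

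The answer is quasi-polynomial. We construct an estimator that achieves $W_1(\PP_{\widehat\cS},\PP_\cS)\le\eps\rho$ with probability $1-\delta$, for every simplex, once
\begin{equation}\label{eq:main}
n\ \ge\ \Big(\frac K\eps\Big(1+\frac1\SNR\Big)\Big)^{C\min\{K,\ \log(K/\eps)\}}\log\frac1\delta
\end{equation}
(Theorem \ref{thm:main}). The estimator is told nothing about the shape, location, scale or noise level. If $\cS$ happens to be isoperimetric, it also achieves TV error $\eps$ with a polynomial in place of $e^{O(K/\SNR^2)}$. We then show that the exponent in \eqref{eq:main} has the right order for $\SNR\le(\sqrt K/\eps)^{1-\gamma}$, and that polynomially many samples suffice for $\SNR\ge4\sqrt K/\eps$ (Theorem \ref{thm:lower} and Corollary \ref{cor:tight}). We do not determine the exact order in the window between these two ranges. As in \cite{S23,S25}, the bounds concern samples and not running time.

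The proof of \eqref{eq:main} has four steps. 1) We locate a ball that contains the simplex. 2) We select a simplex and a noise level whose moments fit the data. 3) We remove the noise from these moments, using an extremal property of the skewness of a simplex to identify $\sigma$. 4) We show that $O(\log(K/\eps))$ moments determine $\PP_\cS$ in $W_1$. The last step is the main contribution. It cannot go through recovery of the vertices, because locating them to inverse polynomial accuracy can take $2^{\Omega(K)}$ samples.

\subsection{Related Works}

Earlier work falls into two groups: results on learning simplices, and results on recovering a distribution from its moments.

Without noise, Anderson, Goyal and Rademacher \cite{AGR} learn a simplex in polynomial time from third moments. They also use the rescaling of Dirichlet weights into independent exponentials on which we rely. Najafi et al.\ \cite{N21} show that $\widetilde O(K^2/\eps)$ noiseless samples suffice. For Gaussian noise of arbitrary size, the closest results are \cite{S23} and its extension \cite{S25}, which adds the lower bound $\Omega(K^3\sigma^2/\eps^2+K/\eps)$ in TV. Li, Guo and Zeng \cite{LGZ} analyze a minimum-volume estimator for isoperimetric simplices under bounded noise of size $O(\eps^2/K)$, and prove an $n^{-1/2}$ lower bound under Gaussian noise. Tensor methods for Dirichlet models \cite{AGHKT} have polynomial guarantees that depend on the least singular value of the vertex matrix. Our TV bound for isoperimetric simplices is a third-moment argument of this familiar kind. None of these noisy guarantees is uniform over shapes.

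In the second group, Wu and Yang \cite{WY} estimate a $k$-atomic mixing law under Gaussian noise from about $2k$ moments, without separation assumptions. Do et al.\ \cite{Do} relate Dirichlet moment tensors to those of finite mixtures and use this to relax linear independence in topic models. The term $K$ in the exponent of \eqref{eq:main} comes from these ideas. The logarithmic term does not. Its nearest precedent is one-dimensional: $O(\log(1/\eps))$ moments approximately determine a sum of independent indicators \cite{DP}. The Chebyshev configurations in our lower bound were used for such sums by Diakonikolas, Kane and Stewart \cite{DKS}. Other borrowed tools are credited where they appear.

Section \ref{sec:not} sets up the problem. Section \ref{sec:main} gives the estimator and the results, and Section \ref{sec:conc} lists open questions. All proofs are in the appendices.

\section{Notation and Definitions}\label{sec:not}

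Let $K\ge2$. Except in the general statements of Section \ref{sec:few} and their proofs, $m=K+1$. A simplex $\cS$ is given by vertices $v_1,\dots,v_m\in\R^K$. We allow them to be affinely dependent, and then call $\cS$ degenerate. The law of $x=\sum_j\phi_jv_j$ is $\PP_\cS$. For nondegenerate $\cS$ it is uniform, with density $f_\cS$. We write $\bar v$ for the centroid and $\Lm$ for the diameter, which is positive for the true simplex. As in \cite{S23},
\[
\rho=\Lm/K,\qquad \SNR=\rho/\sigma .
\]

The letters $C,c$ denote positive absolute constants that may change from line to line. The Euclidean norm is $|\cdot|$, the closed unit ball is $\B$, and $\hat x=x/|x|$. We put $\|F\|_\B=\sup_\B|F|$ and $\|D^iF\|=\sup_{x,|h|=1}|\partial_h^iF(x)|$. By Banach's theorem on symmetric forms, the latter also bounds mixed derivatives in unit directions. The distance $W_1$ is the least expected Euclidean distance under a coupling, or equivalently the largest difference of expectations of a 1-Lipschitz function.

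\begin{definition}[Isoperimetricity \cite{N21,S23}]
A nondegenerate simplex is $(\underline\theta,\bar\theta)$-isoperimetric if every facet has volume at most $\bar\theta\,\Vol(\cS)^{(K-1)/K}$ and $\Lm\le\underline\theta K\Vol(\cS)^{1/K}$.
\end{definition}

\begin{definition}[Moment discrepancy]
For a signed measure $\mu$, let
\[
\Delta_r(\mu)=\max_{0\le k\le r}\ \sup_{|u|\le1}\Big|\int\ip ux^k\,d\mu(x)\Big| .
\]
For random vectors, $\Delta_r(x,x')$ is this quantity for the difference of their laws.
\end{definition}

Throughout, $E_1,\dots,E_m$ are independent exponential variables of mean one. Their sum $\Gamma$ is independent of $(E_j/\Gamma)_j$, which is uniform Dirichlet. It follows that
\begin{equation}\label{eq:dir}
\E\Big(\sum_j\phi_jc_j\Big)^k=\binom{m+k-1}{k}^{-1}H_k(c),\qquad\text{where}\quad \sum_{k\ge0}H_k(c)t^k=\prod_j(1-tc_j)^{-1}.
\end{equation}
With $c_j=\ip u{v_j-\bar v}$, the variance and third central moment of $\ip ux$ are therefore
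\begin{equation}\label{eq:23}
q(u)=\frac{\sum_jc_j^2}{m(m+1)},\qquad \kappa(u)=\frac{2\sum_jc_j^3}{m(m+1)(m+2)} .
\end{equation}

\subsection{Problem Definition}

Let $\eps,\delta\in(0,1/2]$. Given samples from \eqref{eq:model}, we want a simplex $\widehat\cS$ such that $W_1(\PP_{\widehat\cS},\PP_\cS)\le\eps\rho$ with probability at least $1-\delta$. This also controls TV at every positive resolution $\tau$: after convolution with $\mathcal N(0,\tau^2I)$, the two laws are within TV distance $\eps\rho/\tau$.

To discuss optimality, let $n^*(K,\eps,s)$ be the least $n$ for which some estimator has $W_1$ error at most $\eps\rho$ with probability at least $2/3$, for every nondegenerate simplex and every noise level with $\SNR\ge s$. Here the estimator may output any distribution.

\section{Statistical Learning of Arbitrary Noisy Simplices}\label{sec:main}

We begin with an outline.

(\emph{Bounding the candidate set}): Half of the data is used to move the simplex into the unit ball without making it too small.

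(\emph{Candidate selection}): The other half is used to estimate moments and to choose the candidate that fits them best.

(\emph{Denoising}): The chosen noise level is close to the true one, so the noise-free moments are close as well.

(\emph{Recovery from few moments}): The error in the $r$th moment grows like $K^{O(r)}$. We show that only $r=O(\log(K/\eps))$ moments are needed.

\subsection{Bounding the Candidate Set}

The first lemma is a variant of the localization step in \cite{S23}.

\begin{lemma}[Normalization]\label{lem:ball}
From $CK^4\log(1/\delta)$ or more samples one can compute $p\in\R^K$ and $R>0$ such that, with probability at least $1-\delta/2$, the model for $(y-p)/R$ satisfies
\begin{equation}\label{eq:norm}
v_1,\dots,v_m\in\B,\qquad \sigma\le K^{-1/2},\qquad \rho\ge\frac{c}{K^2(1+1/\SNR)} .
\end{equation}
\end{lemma}

From now on we work in these coordinates. The output is mapped back at the end, which preserves our guarantees. A \emph{candidate} is a pair $(\cS',\sigma')$ with vertices in $\B$ and $0\le\sigma'\le K^{-1/2}$. We write $x',y'$ for a noise-free and a noisy draw from a candidate, and $x,y$ for draws from the true model.

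\subsection{Candidate Selection}

For each multi-index $\alpha$ with $|\alpha|\le2m-1$, let $\widehat M_\alpha$ be the median-of-means estimate of $\E y^\alpha$ from the second half of the data. Our estimator $(\widehat\cS,\widehat\sigma)$ is a minimizer of
\[
\max_{|\alpha|\le2m-1}4^{-|\alpha|}\big|\widehat M_\alpha-\E (y')^\alpha\big|
\]
over the compact set of candidates. It depends only on the samples and on $\delta$.

\begin{lemma}[Fit of the noisy moments]\label{lem:fit}
Assume \eqref{eq:norm} and $n\ge CK\log(1/\delta)$. With probability at least $1-\delta/2$, the selected candidate satisfies
\[
\Delta_r(y,y')\le(4\sqrt K)^r\eta\quad\text{for all }r\le2m-1,\qquad\text{where }\eta=C\sqrt{K\log(1/\delta)/n}.
\]
\end{lemma}

\subsection{Denoising}

Among all one-dimensional projections of all $K$-simplices, the projection on a facet normal has the largest skewness. Gaussian noise lowers skewness. This identifies $\sigma$ uniformly over shapes.

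\begin{lemma}[Removing the noise]\label{lem:noise}
Assume \eqref{eq:norm}, and let $w^2\ge0$ be the least eigenvalue of $\mathrm{Cov}(x)$. For every candidate and every $1\le r\le2m-1$,
\begin{align*}
|\sigma^2-\sigma'^2|&\le C\min\big\{\Delta_3(y,y')^{2/3},\ \Delta_3(y,y')/w\big\},\\
\Delta_r(x,x')&\le(Cr)^r\big(\Delta_r(y,y')+|\sigma^2-\sigma'^2|\big).
\end{align*}
The second term in the minimum is omitted if $w=0$.
\end{lemma}

\subsection{Recovery from Few Moments}\label{sec:few}

The next three statements hold for any number $m\ge2$ of vectors in any dimension $d$. The first is the core of the paper. It assumes no rank, separation or conditioning.

\begin{theorem}[Logarithmically many moments suffice]\label{thm:core}
There is an absolute constant $C_1$ with the following property. Let $a_1,\dots,a_m,b_1,\dots,b_m\in\B\subset\R^d$ and $\eps\in(0,1/2]$. Put $\mu=\sum_j(\delta_{a_j}-\delta_{b_j})$ and $N=md/\eps$. Suppose that $r\ge C_1\log N$ or $r=2m-1$, and that $\Delta_r(\mu)\le N^{-C_1r}$. Then
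\[
W_1\Big(\sum_jE_ja_j,\ \sum_jE_jb_j\Big)\le\eps .
\]
\end{theorem}

The proof is in Appendix \ref{app:C}. We choose coordinates in which the vectors, truncated at unit length and together with a small Gaussian term, have total squared projection $\Theta(\log N)$ in every direction. The lower bound on this total gives the two sums about $\log N$ bounded derivatives. The upper bound means that few long vectors point in any one direction. So a smooth function can be approximated at all $2m$ vectors by a single polynomial of degree $O(\log N)$, and the moments control that polynomial.

The following lemma connects the theorem to simplices.

\begin{lemma}[Lifting]\label{lem:lift}
Let $x=\sum_j\phi_jv_j$ and $x'=\sum_j\phi_jv'_j$, with $v_j,v_j'\in\B\subset\R^d$. Put $a_j=(v_j,1)/2$, $b_j=(v'_j,1)/2$ and $\mu=\sum_j(\delta_{a_j}-\delta_{b_j})$. Then
\[
\Delta_r(\mu)\le(4m)^r\Delta_r(x,x'),\qquad W_1(x,x')\le\frac5m\,W_1\Big(\sum_jE_ja_j,\sum_jE_jb_j\Big).
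\]
\end{lemma}

\begin{corollary}\label{cor:few}
There is an absolute constant $C_2\ge3$ such that the following holds in the setting of Lemma \ref{lem:lift}. Let $N=md/\eps$ and $r=\min\{2m-1,\lceil C_2\log N\rceil\}$. If $\Delta_r(x,x')\le N^{-C_2r}$, then $W_1(x,x')\le\eps$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:core} in dimension $d+1$ with accuracy $\eps/5$. Since $N\ge4$, we have $5m(d+1)/\eps\le N^3$ and $4m\le N^2$. So $C_2=3C_1+3$ works.
\end{proof}

We can now state the main result.

\begin{theorem}[Learning arbitrary noisy simplices]\label{thm:main}
Let $K\ge2$ and $\eps,\delta\in(0,1/2]$. For every simplex $\cS$ and every $\sigma\ge0$, the estimator above satisfies the following with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $W_1(\PP_{\widehat\cS},\PP_\cS)\le\eps\rho$, provided that
\[
n\ge\Big(\frac K\eps\Big(1+\frac1\SNR\Big)\Big)^{C\min\{K,\ \log(K/\eps)\}}\log\frac1\delta .
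\]
\item[(b)] If $\cS$ is $(\underline\theta,\bar\theta)$-isoperimetric, then $\TV(\PP_{\widehat\cS},\PP_\cS)\le\eps$ and $\Vol(\cS)\|f_{\widehat\cS}-f_\cS\|_2^2\le4\eps$, provided that
\[
n\ge\Big(K\underline\theta\bar\theta\Big(1+\frac1\SNR\Big)\Big)^{C}\ \frac{\log(1/\delta)}{\eps^2}.
\]
\end{enumerate}
\end{theorem}

The factor $\Vol(\cS)$ makes the $\ell_2$ error invariant under scaling. We have not optimized the exponent in (b). Its gain over \cite{S23,S25} is in the range $\SNR\ll\sqrt{K/\log K}$, where their bound is superpolynomial.

\subsection{Optimality}

The polynomial bound in (b) does not extend to all shapes, even in $W_1$.

\begin{theorem}[Low and high signal-to-noise ratios]\label{thm:lower}
Let $\Lambda=\sqrt K/(\eps s)$ and $\Lambda_0=\min\{\Lambda,\sqrt K/\eps\}$.
\begin{enumerate}
\item[(a)] If $\Lambda_0\ge C$, then $n^*(K,\eps,s)\ge\Lambda^{c\min\{K,\ \log\Lambda_0\}}$. This holds even when $\sigma$ and $\Lm$ are known.
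\item[(b)] If $\Lambda\le1/4$, then $n^*(K,\eps,s)\le(K/\eps)^C$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sample complexity without a shape condition]\label{cor:tight}
Fix $\gamma\in(0,1]$. If $s\le(\sqrt K/\eps)^{1-\gamma}$ and $K/\eps$ is large enough in terms of $\gamma$, then
\[
n^*(K,\eps,s)=\Big(\frac{\sqrt K}{\eps s}\Big)^{\Theta_\gamma(\min\{K,\ \log(K/\eps)\})}.
\]
In particular, $n^*=K^{\Theta(\log K)}$ as $K\to\infty$ with $\eps$ and $s$ fixed.
\end{corollary}
\begin{proof}
Here $\Lambda\ge\Lambda_0\ge(K/\eps)^{\gamma/2}$, so $\frac K\eps(1+\frac1s)=\frac K\eps+\sqrt K\Lambda\le\Lambda^{C/\gamma}$. Combine Theorems \ref{thm:main}(a) and \ref{thm:lower}(a).
\end{proof}

\section{Conclusions}\label{sec:conc}

Every simplex can be learned from noisy samples, with no geometric regularity, at a quasi-polynomial cost. That cost is necessary up to the constant in the exponent until the signal-to-noise ratio reaches $(\sqrt K/\eps)^{1-o(1)}$, and it becomes polynomial at $4\sqrt K/\eps$. Two questions remain open. One is the exact order inside this transition window. The other is whether the moment fitting can be done in quasi-polynomial time.

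\appendix

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of Lemmas \ref{lem:ball} and \ref{lem:fit}. Primes refer to the selected candidate. Both sample bounds give $\eta\le1$.

\emph{Part (a).} Put $\Xi=\frac K\eps(1+1/\SNR)\ge4$. Let $r$ be the degree in Corollary \ref{cor:few} for $d=K$ and accuracy $\eps/(4K^2)$. Then $3\le r\le C\min\{K,\log(K/\eps)\}$. Lemmas \ref{lem:fit} and \ref{lem:noise} give $\Delta_r(x,x')\le K^{Cr}\eta^{2/3}$. So for any prescribed constant $A$, a large enough constant in the sample bound ensures
\[
\Delta_r(x,x')\le\Xi^{-Ar}.
\]

We now rescale, so that the required degree does not depend on $\SNR$. By \eqref{eq:norm}, $\Xi^{-C}\le\rho\le1$, so we may assume $\Delta_2(x,x')\le\rho^2$. Then $|\bar v'-\bar v|\le\Lm$, and $\mathrm{Var}\ip u{x'}\le\Lm^2+3\rho^2\le4\Lm^2$ for all unit $u$. By \eqref{eq:23} and $m(m+1)\le3K^2$, all vertices of both simplices lie within $(2\sqrt3K+1)\Lm\le4K^2\rho$ of $\bar v$.

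The map $x\mapsto(x-\bar v)/(4K^2\rho)$ sends these vertices into $\B$. By the binomial formula it multiplies $\Delta_r$ by at most $(2/\rho)^r\le\Xi^{Cr}$. For $A$ large, Corollary \ref{cor:few} bounds the $W_1$ distance of the images by $\eps/(4K^2)$. Undoing the map proves (a).

\emph{Part (b).} The height over a facet is $K\Vol(\cS)$ divided by the volume of that facet. So the least height satisfies $h_{\min}\ge\Lm/(\underline\theta\bar\theta)$, and in particular $\underline\theta\bar\theta\ge1$. Write $\lesssim$ for an inequality up to a factor $(K\underline\theta\bar\theta(1+1/\SNR))^C$. By \eqref{eq:norm}, $1/h_{\min}\lesssim1$.

Let $L,L'$ be the $m\times m$ matrices whose columns are the vectors $a_j,b_j$ of Lemma \ref{lem:lift}. The barycentric coordinates of a point $p$ with respect to $\cS$ are $L^{-1}(p,1)/2$. Each coordinate is a signed distance to a facet divided by a height, and every facet meets $\B$. Hence every row of $L^{-1}$ has norm at most $2\sqrt2/h_{\min}$, and $\|L^{-1}\|\lesssim1$. For unit $u$, the sum in \eqref{eq:23} is
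\[
\textstyle\sum_jc_j^2=4|L^\top(u,-\ip u{\bar v})|^2\ge4\|L^{-1}\|^{-2},
\]
so $1/w\lesssim1$. Lemmas \ref{lem:fit}, \ref{lem:noise} and \ref{lem:lift} now give $\Delta_3(\mu)\lesssim\eta$.

Put $T=L^{-1}L'$. Applying $L^{-1}$ to the second and third moment tensors of $\mu$ gives a number $\zeta\lesssim\eta$ such that
\[
\|TT^\top-I\|\le\zeta,\qquad \|T\,\mathrm{diag}(T_{i1},\dots,T_{im})\,T^\top-e_ie_i^\top\|\le\zeta\quad\text{for every }i.
\]
The sample bound ensures $\zeta\le c\eps/m^2$. Then $\mathrm{diag}(T_{i1},\dots,T_{im})\succeq-\zeta T^{-1}T^{-\top}\succeq-2\zeta I$. Thus every vertex of $\widehat\cS$ has all barycentric coordinates at least $-2\zeta$.

The points with this property form a simplex $\cS^+\supseteq\cS\cup\widehat\cS$ of volume $(1+2m\zeta)^K\Vol(\cS)$. Also $\Vol(\widehat\cS)=|\det T|\Vol(\cS)\ge(1-\zeta)^{m/2}\Vol(\cS)$. Comparing both laws with $\PP_{\cS^+}$ gives $\TV(\PP_{\widehat\cS},\PP_\cS)\le Cm^2\zeta\le\eps$. Finally, $\|f_{\widehat\cS}-f_\cS\|_\infty\le2/\Vol(\cS)$ and $\|f_{\widehat\cS}-f_\cS\|_1\le2\eps$, which gives the $\ell_2$ bound.
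\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
\emph{Construction.} Take $\Lm=K$, so that $\rho=1$, and take $\sigma=1/s$. Put
\[
k=\min\{K-1,\lfloor\tfrac1{10}\log\Lambda_0\rfloor\},\qquad J=\Big\lfloor\frac{K-1}k\Big\rfloor\ge\frac K{4k},\qquad \tau=\frac{10\cdot4^k\eps}{\sqrt J}.
\]
For large $\Lambda_0$ we have $k\ge1$ and $2k\tau\le40k^{3/2}4^k\eps/\sqrt K\le\Lambda_0^{1/2}\eps/\sqrt K$. Hence $m\tau\le K/2$ and $2k\tau/\sigma\le\Lambda^{-1/2}$.

For $b\in\{0,1\}$ and $1\le j\le k$, let $c^b_j=\cos((2j+b)\pi/k)$. With $T_k$ the Chebyshev polynomial, $\prod_j(t-c_j^b)=2^{1-k}(T_k(t)-(-1)^b)$. Therefore
\begin{equation}\label{eq:cheb}
\prod_j(1-tc^1_j)-\prod_j(1-tc_j^0)=2^{2-k}t^k .
\end{equation}
For $\omega\in\{0,1\}^J$, let $\cS_\omega$ have the two vertices $\pm(K/2)e_K$ and, for each $i\le J$, the block of $k$ vertices $m\tau c_j^{\omega_i}e_i$. Place all remaining vertices at the origin. The diameter is $K$. For $i\le J$, the $i$th marginal of $\PP_{\cS_\omega}$ is a law $Q_{\omega_i}$ that depends only on $\omega_i$.

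\emph{Separation.} Multiplying by an independent copy of $\Gamma/m$, which has mean one, does not increase $W_1$. It turns $Q_b$ into the law of $\tau\sum_jc_j^bE_j$. Compare the characteristic functions at frequency $1/\tau$, using \eqref{eq:cheb} and $|1-\mathrm ic_j^b|\le\sqrt2$. This gives
\[
W_1(Q_0,Q_1)\ge\tau\Big|\prod_j(1-\mathrm ic_j^0)^{-1}-\prod_j(1-\mathrm ic_j^1)^{-1}\Big|\ge4^{1-k}\tau .
\]
Given an estimate $\widehat P$, let $\widehat\omega_i$ index whichever of $Q_0,Q_1$ is closer to its $i$th marginal. Let $H$ be the number of $i$ with $\widehat\omega_i\ne\omega_i$. If each $g_i$ is 1-Lipschitz, so is $J^{-1/2}\sum_{i\le J}g_i(x_i)$. Hence
\begin{equation}\label{eq:ham}
W_1(\widehat P,\PP_{\cS_\omega})\ge J^{-1/2}H\cdot\tfrac12\,4^{1-k}\tau=20\eps H/J .
\end{equation}

\emph{Indistinguishability.} Let $\omega,\omega'$ differ only at $i$. Condition on all weights outside block $i$. This fixes the total weight $\Phi\sim\mathrm{Beta}(k,m-k)$ of the block. The other coordinates of a sample have the same conditional law in both models, and are independent of coordinate $i$. That coordinate is $m\tau\Phi U_b+\mathcal N(0,\sigma^2)$, where $U_b\in[-1,1]$ is a uniform Dirichlet average of the $c_j^b$.

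By \eqref{eq:dir} and \eqref{eq:cheb}, $U_0$ and $U_1$ have the same moments of orders below $k$. The $k$th derivative of the $\mathcal N(0,\sigma^2)$ density has $L^1$ norm at most $\sqrt{k!}\,\sigma^{-k}$. Taylor's formula in $L^1$ therefore bounds the TV distance between the two noisy laws by
\begin{equation}\label{eq:tv}
\E(m\tau\Phi/\sigma)^k\le(2k\tau/\sigma)^k\le\Lambda^{-k/2}.
\end{equation}

\emph{Conclusion.} We finish by Assouad's method. Let $n\le\Lambda^{k/2}/10$ and draw $\omega$ uniformly. Each bit is then estimated wrongly with probability at least $0.45$. So for some $\omega$ we have $\E H\ge0.45J$, and hence $\Pr(H\ge J/10)\ge7/18$. By \eqref{eq:ham}, the error is at least $2\eps$ with probability at least $7/18>1/3$.

The $\cS_\omega$ may be degenerate. Replace them by arbitrarily close nondegenerate simplices of diameter $K$. The noise-free laws move arbitrarily little in $W_1$, and the noisy laws arbitrarily little in TV. So the error still exceeds $\eps$ with probability more than $1/3$. Thus $n^*\ge\Lambda^{k/2}/10\ge\Lambda^{k/4}$.
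\end{proof}

The same construction justifies the remark on vertices in the introduction. Take $\sigma=1$, $k=K-1$ and $\tau=1/(4k)$. The two simplices are at Hausdorff distance at least $m\tau(1-\cos(\pi/k))\ge1/(2K^2)$. By the first inequality in \eqref{eq:tv}, their noisy laws are within $2^{1-K}$ in TV.

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
We use the quantize-and-select scheme of \cite{S23}, with Lipschitz tests. After Lemma \ref{lem:ball} we have $\rho\ge\rho_0=c/K^2$ and $\sigma\sqrt K\le\eps\rho/4$. Put $\zeta=\eps\rho_0/10$, and list all simplices with vertices in a $\zeta$-net of $\B$. There are at most $(3/\zeta)^{mK}$ of them, and one, $\cS_*$, is within $\zeta$ of the truth in $W_1$.

For each pair in the list, fix a 1-Lipschitz function $g$ that attains their $W_1$ distance. Each $g(y)$ has variance at most $2$. By the median-of-means bound in Appendix \ref{app:B}, $(K/\eps)^C$ samples estimate all the $\E g(y)$ within $\zeta$ with probability $9/10$. Select the listed simplex whose noise-free expectations have the least maximal deviation from these estimates. For $\cS_*$ the deviation is at most $2\zeta+\sigma\sqrt K$. So the selected law is within $4\zeta+2\sigma\sqrt K$ of $\PP_{\cS_*}$, and within $5\zeta+2\sigma\sqrt K\le\eps\rho$ of $\PP_\cS$.
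\end{proof}

\section{Proof of Lemmas}\label{app:B}

We use the median-of-means bound \cite{LM} in the following form. Given $M$ functions and $n\ge C\log(M/\delta)$ samples, with probability $1-\delta$ every mean is estimated within $C\sqrt{\log(M/\delta)/n}$ times the corresponding standard deviation. The standard deviations need not be known.

\begin{proof}[Proof of Lemma \ref{lem:ball}]
Let $D=\Lm+\sigma\sqrt K$ and $t=\mathrm{tr}\,\mathrm{Cov}(y)=\frac12\E|y_1-y_2|^2$. Since $\sum_j|v_j-\bar v|^2\ge\Lm^2/2$, \eqref{eq:23} gives $D^2/(12K^2)\le t\le D^2$. Also $\E|y_1-y_2|^4\le CD^4$. So median-of-means on disjoint pairs gives $\widehat t\in[t/2,2t]$. Applied to each coordinate, it gives $p$ with $|p-\bar v|\le D$. Put $R=10K\widehat t^{\,1/2}$. Then $2D\le R\le15KD$, and \eqref{eq:norm} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
For $k\le2m-1$ we have $(\E|y|^{2k})^{1/(2k)}\le1+\sqrt{(K+2k)/K}\le4$. There are at most $2^{3K+1}$ multi-indices. So, with the stated probability, $|\widehat M_\alpha-\E y^\alpha|\le4^{|\alpha|}\eta/2$ for all of them. The true model is a candidate, so the minimizer satisfies $|\E y^\alpha-\E(y')^\alpha|\le4^{|\alpha|}\eta$. Now expand $\ip uy^k$ and use $\|u\|_1\le\sqrt K$.
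\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
We first recall the classical bound on the skewness of a finite list. Maximize $\sum c_j^3$ subject to $\sum c_j=0$ and $\sum c_j^2=1$. By Lagrange multipliers, a maximizer takes two values. If the positive value occurs $i$ times, the sum of cubes is $(m-2i)/\sqrt{mi(m-i)}$, which is largest at $i=1$. By \eqref{eq:23}, every simplex and every unit $u$ therefore satisfy
\[
\kappa(u)\le\beta\,q(u)^{3/2},\qquad \beta=\frac{2(m-2)}{m+2}\sqrt{\frac{m+1}{m-1}}\ge\frac12 .
\]
Every simplex has a direction of equality. If it is nondegenerate, take an inner facet normal. Otherwise take a normal to its affine hull, where both sides vanish.

Put $\xi=\Delta_3(y,y')\le C$ and $t=|\sigma^2-\sigma'^2|$. Let $u$ be a direction of equality for the model with the smaller noise level. Let $q_1,\kappa_1$ be its values at $u$, and $q_2,\kappa_2$ those of the other model. Gaussian noise adds its variance and leaves the third central moment unchanged. Hence
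\[
t\le q_1-q_2+C\xi,\qquad \beta(q_1^{3/2}-q_2^{3/2})\le\kappa_1-\kappa_2\le C\xi .
\]
If $q_1\le q_2$, then $t\le C\xi$, which suffices since $w\le1$. Otherwise $(q_1-q_2)\sqrt{q_1}\le C\xi$ and $q_1\ge\max\{q_1-q_2,w^2\}$. This proves the first bound.

The second bound follows from the Hermite identity
\[
\E\ip ux^k=\sum_{j\le k/2}\frac{k!}{j!\,(k-2j)!}\Big(-\frac{\sigma^2}2\Big)^j\,\E\ip uy^{k-2j}\qquad(|u|=1),
\]
applied to both models, together with $|\E\ip uy^i|\le4^i$ and $|\sigma^{2j}-\sigma'^{2j}|\le jt$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
Put $\Delta=\Delta_r(x,x')$ and fix $u\in\R^{d+1}$ with $|u|\le1$. Let $H_k$ and $p_k$ be the complete symmetric polynomial and the power sum of degree $k$ in the numbers $\ip u{a_j}$. Define $H'_k,p'_k$ from the $b_j$. The binomial formula gives $\Delta_r((x,1)/2,(x',1)/2)\le\Delta$. So \eqref{eq:dir} gives $|H_k-H'_k|\le m^k\Delta$ for $k\le r$. Also $|H_k|\le m^k$ and $|p'_k|\le m$.

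By Newton's identity $p_k=kH_k-\sum_{0<i<k}p_iH_{k-i}$, the numbers $d_k=|p_k-p'_k|/m^k$ satisfy $d_k\le2k\Delta+\sum_{0<i<k}d_i$. By induction $d_k\le4^k\Delta$, which is the first claim.

For the second, write $Z=\sum E_ja_j=\Gamma\cdot(x,1)/2$, and likewise $Z'=\Gamma'\cdot(x',1)/2$. Let $f$ be 1-Lipschitz with $f(0)=0$. Under any coupling of $Z$ and $Z'$,
\[
\Gamma f(x)-\Gamma'f(x')\le\Gamma|x-x'|+|\Gamma-\Gamma'|\le|\Gamma x-\Gamma'x'|+2|\Gamma-\Gamma'|\le5|Z-Z'| .
\]
The left side has expectation $m(\E f(x)-\E f(x'))$.
\end{proof}

\section{Consistency Analysis}\label{app:C}

This appendix proves Theorem \ref{thm:core}. We need four known facts.

\emph{Kergin interpolation} \cite{Ke,Mi}. For smooth $g$ and points $z_0,\dots,z_j\in\R^d$, the polynomial
\[
\Pi(x)=\sum_{i=0}^j\int D^ig(t_0z_0+\dots+t_iz_i)[x-z_0,\dots,x-z_{i-1}]\,dt
\]
has degree at most $j$ and equals $g$ at every $z_l$. The $i$th integral is over the standard simplex of volume $1/i!$. Hence
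\begin{equation}\label{eq:kergin}
|\Pi(x)|\le|g(z_0)|+\sum_{i=1}^j\frac{\|D^ig\|}{i!}\max_l|x-z_l|^i .
\end{equation}

\emph{Polynomials and moments.} If $P$ has degree at most $r$, where $r\ge1$, then
\begin{equation}\label{eq:pair}
\Big|\int P\,d\mu\Big|\le(Cd)^r\|P\|_\B\,\Delta_r(\mu).
\end{equation}
Indeed, the coefficients of a univariate polynomial of degree $r$ are at most $C^r$ times its maximum on $[-1,1]$. So each homogeneous part $P_k$ is at most $C^r\|P\|_\B$ on $\B$. By polarization, the $d^k$ entries of its symmetric tensor are at most $e^kC^r\|P\|_\B$, and those of $\int x^{\otimes k}d\mu$ are at most $e^k\Delta_r(\mu)$.

\emph{Matrix Chernoff bound} \cite[Theorem 1.1]{Tr}. Let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq R^2I$ and $\sum\E X_i\succeq\alpha I$. Then $\sum X_i\succeq(\alpha/2)I$ except with probability at most $de^{-\alpha/(8R^2)}$.

\emph{Partition theorem} \cite[Corollary 1.5]{MSS}. If $\sum u_iu_i^\top=I$ and $|u_i|\le\alpha$ for all $i$, then the vectors can be split into two parts, each with $\|\sum u_iu_i^\top\|\le(2^{-1/2}+\alpha)^2$.

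\medskip
The first lemma approximates a smooth function on a set that may be arbitrarily crowded inside $\B$ but has few points in any one direction outside it. The bound does not depend on the dimension, on the diameter of the set, or on the distances between its points.

\begin{lemma}[Approximation on directionally sparse sets]\label{lem:approx}
There is an absolute constant $C_0\ge1$ with the following property. Let $\lambda\ge\ell\ge1$ be integers, and let $\cX\subset\R^d$ be a finite set with $0\in\cX$ and
\[
\sum_{x\in\cX\setminus\B}\hat x\hat x^\top\preceq\lambda I .
\]
For every $F\in C^\ell(\R^d)$ there is a polynomial $P$ of degree at most $15\lambda$ such that
\[
\sup_{\cX\cup\B}|F-P|\le|\cX|\,C_0^\ell\,\|D^\ell F\|/\ell!\,.
\]
\end{lemma}

\begin{proof}
Put $\cY=\cX\setminus\B$ and let $G$ be a standard Gaussian vector. For $z\in\cX$, let $\chi_z(x)$ be the probability that $z$ is the point of $\cX$ nearest to $x+G/\sqrt\lambda$. Then
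\begin{equation}\label{eq:chi}
\sum_z\chi_z=1,\qquad \|D^i\chi_z\|\le\sqrt{i!\,\lambda^i},\qquad \chi_z(x)\le e^{-\lambda|x-z|^2/8}\quad(x\in\cX).
\end{equation}
The second bound comes from differentiating the Gaussian density, since the $i$th Hermite polynomial has second moment $i!$. The third holds because the perturbed point must cross the bisector of $x$ and $z$.

We claim that there is an absolute constant $R_0\ge2$ such that every $z\in\cX$ with $|z|\ge R_0$ admits a polynomial $p_z$ of degree at most $14\lambda$ with
\begin{equation}\label{eq:claim}
\big|p_z(x)-\chi_z(x)\mathbf 1_{\{|x|>1\}}\big|\le(|x|+|z|)^{-\lambda}\qquad(x\in\cX\cup\B).
\end{equation}
Fix $z$, and write $R=|z|\ge2$ and $e=\hat z$. Let $\cY_0$ be the set of $x\in\cY$ with $\ip{\hat x}e^2\le1/4$. At most $4\lambda$ points of $\cY$ lie outside $\cY_0$. Among them, let $\cY_1$ consist of those with $|x-z|\le R$, and $\cY_2$ of the rest. Note that $z\in\cY_1$.

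\emph{Step 1: a polynomial that vanishes on $\cY_0\cup\cY_2$.} Partition $\cY_0$ into $2\lambda$ classes, possibly empty, so as to minimize the sum of $\ip{\hat x}{\hat y}^2$ over pairs in the same class. For fixed $x$, the sum over all $y$ is at most $\lambda$. So the sum over the other members of its own class is at most $1/2$, since otherwise moving $x$ would lower the objective. By diagonal dominance, within each class the matrices $\hat x\hat x^\top$ have Frobenius Gram matrix at least $I/2$.

The weights $\ip{\hat x}e^4$ on $\cY_0$ are each at most $1/16$, and they total at most $\lambda/4$. Cut each class greedily into groups of weight at most $1/4$, so that all but the last group of a class have weight above $3/16$. This gives at most $2\lambda+4\lambda/3$ groups. Add empty groups to make exactly $4\lambda$.

For a group $g$, let $S_g$ be the Frobenius projection of $ee^\top$ on the span of its matrices $\hat x\hat x^\top$. The Gram bound gives $\|S_g\|_F^2\le2\sum_{x\in g}\ip{\hat x}e^4\le1/2$. So $W_g=(ee^\top-S_g)/\|ee^\top-S_g\|_F^2$ satisfies
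\[
e^\top W_ge=1,\qquad \|W_g\|\le\sqrt2,\qquad x^\top W_gx=0\quad(x\in g).
\]
Define
\[
Q(x)=\prod_g\frac{x^\top W_gx}{R^2}\ \prod_{y\in\cY_2}\Big(1-\frac{\ip{x-z}{y-z}}{|y-z|^2}\Big).
\]
Then $Q(z)=1$, $Q$ vanishes on $\cY_0\cup\cY_2$, and $\|Q\|_\B\le C^\lambda R^{-8\lambda}$.

\emph{Step 2: flattening $Q$ near $z$.} Let $u$ be a real unit vector and $t$ a complex number with $|t|\le1/8$. At $z+Rtu$, each of the at most $8\lambda$ factors of $Q$ is within $1/2$ of $1$. So $|1/Q|\le2^{8\lambda}$ there. Write $h=(x-z)/R$. By Cauchy's estimate, the term of degree $i$ in the Taylor series of $1/Q$ at $z$ is at most $2^{8\lambda}(8|h|)^i$. Let $U$ be the sum of the terms with $i<2\lambda$. Then
\begin{equation}\label{eq:U}
|U|\le C^\lambda\quad(|h|\le2),\qquad |1-QU|\le C^\lambda|h|^{2\lambda}\quad(|h|\le1).
\end{equation}
For the second bound, note that $|Q|\le C^\lambda$ when $|h|\le1$. If $|h|\le1/16$, sum the tail of the series. Otherwise use the first bound and $|h|^{2\lambda}\ge16^{-2\lambda}$.

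\emph{Step 3: proof of \eqref{eq:claim}.} Let $\Pi$ be the Kergin interpolant of $\chi_z$ on $\cY_1$, and put $p_z=QU\Pi$. Its degree is at most $8\lambda+|\cY_2|+2\lambda+|\cY_1|\le14\lambda$. There are three cases.
\begin{itemize}
\item Let $x\in\B$. By \eqref{eq:kergin} and \eqref{eq:chi}, $|\Pi(x)|\le\sum_{i<4\lambda}(3R)^i\sqrt{\lambda^i/i!}\le C^\lambda R^{4\lambda}$. Since $|h|\le2$, we get $|p_z(x)|\le C^\lambda R^{-4\lambda}$. Here $|x|+R\le2R$.
\item Let $x\in\cY_1$ and $t=|x-z|$. By \eqref{eq:chi} and \eqref{eq:U},
\[
|p_z(x)-\chi_z(x)|=\chi_z(x)\,|1-Q(x)U(x)|\le C^\lambda\big(t^2e^{-t^2/8}\big)^\lambda R^{-2\lambda}\le C^\lambda R^{-2\lambda}.
\]
Here $|x|+R\le3R$.
\item Let $x\in\cY_0\cup\cY_2$. Then $p_z(x)=0$ and $|x-z|\ge R/2$, so $|x|+R\le5|x-z|$. Thus $\chi_z(x)\le e^{-\lambda(|x|+R)^2/200}$.
\end{itemize}
In each case \eqref{eq:claim} holds once $R$ is at least an absolute constant $R_0$.

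\emph{Step 4: patching.} Let $A=\|D^\ell F\|/\ell!$, and let $T_z$ be the Taylor polynomial of $F$ at $z$ of degree $\ell-1$. Then $|F(x)-T_z(x)|\le A|x-z|^\ell$. Put
\[
P=T_0+\sum_{z\in\cX,\ |z|\ge R_0}p_z\,(T_z-T_0),
\]
which has degree at most $15\lambda$. We have $|T_z(x)-T_0(x)|\le2A(|x|+|z|)^\ell$ and $\ell\le\lambda$. So by \eqref{eq:claim}, replacing every $p_z$ with $\chi_z\mathbf 1_{\{|x|>1\}}$ changes $P$ by at most $2A|\cX|$ on $\cX\cup\B$.

On $\B$ the resulting function is $T_0$, which is within $A$ of $F$. On $\cY$ it is $\sum_{|z|<R_0}\chi_zT_0+\sum_{|z|\ge R_0}\chi_zT_z$. By \eqref{eq:chi}, this differs from $F(x)$ by at most
\[
A\sum_{z\in\cX}e^{-\lambda|x-z|^2/8}(|x-z|+R_0)^\ell\le A|\cX|(R_0+2)^\ell .
\]
The lemma follows with $C_0=R_0+4$.
\end{proof}

The second lemma supplies the smoothness. Splitting off a smooth component in order to integrate by parts is a standard device; see \cite{BC}. Repeated halving with the partition theorem follows \cite{NOU}. We write $(\psi\star\nu)(y)=\int\psi(y+x)\,d\nu(x)$.

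\begin{lemma}[Smoothness from redundancy]\label{lem:smooth}
Let $x_1,\dots,x_m\in\R^d$, and let $\tilde x_j=s_jx_j$ with $0\le s_j\le1$ and $|\tilde x_j|\le R$. Let $\ell\ge1$ be an integer, let $\Sigma\succeq0$, and suppose that
\[
\Sigma+\sum_j\tilde x_j\tilde x_j^\top\succeq8000\,\ell R^2I .
\]
Let $\gamma_j$ be gamma variables of shape $t\in[1/2,1]$ and scale one, and let $G_\Sigma\sim\mathcal N(0,\Sigma)$, all independent. Then the law of $Z=G_\Sigma+\sum_j\gamma_jx_j$ is a sum $\nu_1+\nu_2$ of nonnegative measures, where $\nu_2$ has mass at most $de^{-100\ell}$ and
\[
\|D^i(\psi\star\nu_1)\|\le R^{-i}\|\psi\|_\infty\qquad(0\le i\le\ell)
\]
for every bounded smooth $\psi$ with bounded derivatives.
\end{lemma}

\begin{proof}
Let $p(s)=2\sin^2(\pi s)$ on $[0,1]$. This density vanishes at both endpoints and has Fisher information $\int p'^2/p=4\pi^2$. On $(0,1)$ the density of $\gamma_j$ is at least $1/(e\sqrt\pi)\ge p/10$. So we may generate $\gamma_j$ by marking $j$ with probability $1/10$, drawing from $p$ if it is marked, and drawing from a residual law otherwise.

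Write $G_\Sigma$ as a finite sum of vectors of norm at most $R$ with independent standard normal coefficients. Add these vectors to the list, with $s_j=1$, and always mark them. By the matrix Chernoff bound,
\begin{equation}\label{eq:marked}
\sum_{j\text{ marked}}\tilde x_j\tilde x_j^\top\succeq400\,\ell R^2I
\end{equation}
except with probability $de^{-100\ell}$. Let $\nu_1$ be the part of the law on which \eqref{eq:marked} holds, and condition on any such set of marks.

Say that a family has \emph{level} $\alpha$ if the sum $S$ of its matrices $\tilde x_j\tilde x_j^\top$ satisfies $S\succeq\alpha^2R^2I$. If $\alpha\ge7$, apply the partition theorem to the vectors $S^{-1/2}\tilde x_j$, which have norm at most $1/\alpha$. The upper bound for each part is a lower bound for the other, so both sums are at least
\[
\big(1-(2^{-1/2}+1/\alpha)^2\big)\alpha^2R^2I\ \succeq\ (\alpha/\sqrt2-2)^2R^2I .
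\]
The new level $\alpha'=\alpha/\sqrt2-2$ satisfies $\alpha'+7\ge(\alpha+7)/\sqrt2$. Start from level $20\sqrt\ell$ and halve $\lceil\log_2\ell\rceil$ times. All levels stay above $20/\sqrt2-7>7$. We obtain at least $\ell$ disjoint families of marked indices, each of level $7$.

Fix a unit vector $h$. In each family we can write $h=\sum c_j\tilde x_j$ with $\sum c_j^2\le1/(49R^2)$. Let $\xi_j$ be minus the logarithmic derivative of the density of the $j$th coefficient, evaluated at that coefficient. The $\xi_j$ are independent and centered, with variance at most $4\pi^2$. For the $l$th family put $S_l=\sum c_js_j\xi_j$, so that $\E|S_l|\le2\pi/(7R)\le1/R$. Integrating by parts once in each of $i$ families gives
\[
\E\,\partial_h^i\psi(y+Z)=\E\big[\psi(y+Z)\,S_1\cdots S_i\big].
\]
The $S_l$ are independent, so this is at most $R^{-i}\|\psi\|_\infty$ in absolute value. Averaging over the marks completes the proof.
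\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:core}]
Note that $N\ge4$. Let $G$ be a standard Gaussian vector.

\emph{The case $r=2m-1$.} Let $f$ be 1-Lipschitz with $f(0)=0$, and put $g=\E f(\cdot+\tau G)$ with $\tau=\eps/(4m\sqrt d)$. Then $|f-g|\le\eps/(4m)$, and $\|D^ig\|\le\sqrt{(i-1)!}\,\tau^{1-i}$ for $i\ge1$. Interpolate $g$ at the at most $2m$ points $a_j,b_j$. By \eqref{eq:kergin} and \eqref{eq:pair},
\[
\Big|\int f\,d\mu\Big|\le\eps/2+(Cd/\tau)^r\Delta_r(\mu)\le\eps .
\]
By Kantorovich duality and Birkhoff's theorem, we can relabel so that $\sum_j|a_j-b_j|\le\eps$. Using the same $E_j$ in both sums gives the claim.

\emph{The case $r\ge C_1\log N$.} Put
\[
R=8C_0,\qquad \ell=\lceil A\log N\rceil,\qquad \lambda=\lceil32000R^2\rceil\,\ell,\qquad \tau=\frac{\eps}{4\sqrt d},
\]
where $A$ is a large absolute constant. We choose $A$ first and $C_1$ afterwards, so we may assume $r\ge30\lambda$.

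\emph{Step 1: choice of coordinates.} Consider the equation
\[
\lambda M=\tau^2I+\sum_x\frac{xx^\top}{1+x^\top M^{-1}x},
\]
where $x$ runs over the $2m$ vectors $a_j,b_j$. It is a regularized version of the equation for an M-estimator of scatter \cite{KT}. By Brouwer's theorem it has a symmetric solution with $\tau^2I\preceq\lambda M\preceq(\tau^2+2m)I$. Put $\bar x=M^{-1/2}x$ and $\Sigma=\tau^2M^{-1}$, and let $\bar\mu$ be the image of $\mu$. Then
\begin{equation}\label{eq:iso}
\Sigma+\sum_x\frac{\bar x\bar x^\top}{1+|\bar x|^2}=\lambda I,\qquad \|M^{-1/2}\|\le\frac{\sqrt\lambda}\tau,\qquad \|M^{1/2}\|\le m .
\end{equation}
So the set $\cX=\{0,\bar a_1,\dots,\bar b_m\}$ satisfies the hypothesis of Lemma \ref{lem:approx} with $2\lambda$ in place of $\lambda$. For $C_1$ large, \eqref{eq:pair} shows that every polynomial of degree at most $30\lambda$ satisfies
\[
\Big|\int P\,d\bar\mu\Big|\le(Cd\sqrt\lambda/\tau)^{30\lambda}\Delta_r(\mu)\|P\|_\B\le2^{-\ell}\|P\|_\B .
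\]
The measure $|\bar\mu|$ has mass at most $2m$, and $|\cX|\le2m+1$. Lemma \ref{lem:approx} therefore gives, for every $F\in C^\ell(\R^d)$,
\begin{equation}\label{eq:star}
\Big|\int F\,d\bar\mu\Big|\le(2m+1)^2C_0^\ell\,\frac{\|D^\ell F\|}{\ell!}+2^{-\ell}\|F\|_\B .
\end{equation}

\emph{Step 2: each family is redundant by itself.} Equation \eqref{eq:iso} involves both families together, so we must separate them. For a unit vector $u$, let
\[
F_u(x)=\frac{\ip ux^2}{1+|x|^2/R^2}.
\]
For real $x$ and a real unit $h$, extend $t\mapsto F_u(x+th)$ to the complex disk $|t|\le R/4$. There
\[
\big|R^2+|x|^2+2t\ip xh+t^2\big|\ge\tfrac12(R^2+|x|^2),\qquad |\ip ux+t\ip uh|^2\le2(R^2+|x|^2).
\]
So the extension is bounded by $4R^2$, and Cauchy's estimate gives $\|D^\ell F_u\|/\ell!\le4R^2(4/R)^\ell$. By \eqref{eq:star}, for $A$ large,
\[
\Big|\sum_jF_u(\bar a_j)-\sum_jF_u(\bar b_j)\Big|\le\big(4R^2(2m+1)^2+1\big)2^{-\ell}\le1 .
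\]
By \eqref{eq:iso}, $u^\top\Sigma u+\sum_jF_u(\bar a_j)+\sum_jF_u(\bar b_j)\ge\lambda$. Hence $u^\top\Sigma u+\sum_jF_u(\bar a_j)\ge(\lambda-1)/2\ge8000\,\ell R^2$. This is the hypothesis of Lemma \ref{lem:smooth} for the vectors $\bar a_j$, with $s_j=(1+|\bar a_j|^2/R^2)^{-1/2}$. The same holds for the $\bar b_j$.

\emph{Step 3: interpolation between the two laws.} Let $f$ be 1-Lipschitz. By mollifying, we may assume that its derivatives of all positive orders are bounded. The function $\bar f(y)=f(M^{1/2}y)$ is $m$-Lipschitz. Let $\gamma_j(\cdot)$ and $\gamma'_j(\cdot)$ be independent standard gamma processes, independent of $G_\Sigma$. For $t\in[0,1]$ put
\[
Z_t=G_\Sigma+\sum_j\gamma_j(t)\bar a_j+\sum_j\gamma'_j(1-t)\bar b_j,\qquad g_t(y)=\E\bar f(y+Z_t).
\]
Then $M^{1/2}Z_1$ and $M^{1/2}Z_0$ have the laws of the two sums in the theorem, each plus $\tau G$. The gamma process has no drift and has L\'evy measure $e^{-s}ds/s$. The formula for its generator gives
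\[
\frac d{dt}\E\bar f(Z_t)=\int F[g_t]\,d\bar\mu,\qquad\text{where}\quad F[g](x)=\int_0^\infty\big(g(sx)-g(0)\big)\frac{e^{-s}}s\,ds .
\]
Directly from the definition,
\begin{equation}\label{eq:Fg}
|F[g](x)|\le\|Dg\|\,|x|,\qquad \|D^\ell F[g]\|\le(\ell-1)!\,\|D^\ell g\| .
\end{equation}

Apply Lemma \ref{lem:smooth} to $G_\Sigma$ and the $\bar a_j$ if $t\ge1/2$, and to $G_\Sigma$ and the $\bar b_j$ otherwise. After averaging over the other family, this splits $g_t$ as $g^{(1)}+g^{(2)}$, with
\[
\|Dg^{(1)}\|\le m,\qquad \|D^\ell g^{(1)}\|\le mR^{1-\ell},\qquad \|Dg^{(2)}\|\le mde^{-100\ell}.
\]
For the middle bound, one derivative falls on $\bar f$ and the lemma handles the other $\ell-1$. We bound the contribution of $g^{(1)}$ by \eqref{eq:star} and \eqref{eq:Fg}. We bound that of $g^{(2)}$ by \eqref{eq:Fg} and $|\bar x|\le\sqrt\lambda/\tau$. This gives
\[
\Big|\frac d{dt}\E\bar f(Z_t)\Big|\le(2m+1)^2mR\,8^{-\ell}+m2^{-\ell}+2m^2de^{-100\ell}\frac{\sqrt\lambda}\tau\le N^C2^{-\ell},
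\]
where $C$ does not depend on $A$. For $A$ large the right side is at most $\eps/2$.

Integrate over $t\in[0,1]$. Removing the term $\tau G$ at the two endpoints costs at most $2\tau\sqrt d=\eps/2$. Taking the supremum over $f$ completes the proof.
\end{proof}

\end{document}
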